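# An Inverse-Square Law for Memorization in Supervised Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Graf et al. (2021) proved that cross-entropy (CE) and the supervised contrastive (SC) loss are minimized by the same simplex geometry. They also observed that, with SC, the time needed to fit corrupted labels grows superlinearly in the corruption level $p$, until fitting fails altogether. We prove both effects for gradient flow. The main result is a lower bound on the time to fit under SC, valid for ReLU networks of any width and depth, on arbitrary bounded inputs and for every batch size $b\ge3$. For two layers, $N$ samples and a small initialization, the bound is of order $\sqrt N/((1-p)^2+N^{-1/2})$. On well-conditioned inputs, two-layer leaky ReLU networks trained with CE fit every labeling in time $O(\sqrt N\log N)$. With weight decay, SC never fits beyond a critical corruption level, even though CE fits and so does every global minimizer of the SC objective. A solvable model shows that the time bound is sharp up to a logarithm, and the weight decay threshold up to a constant.

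## 1 Introduction

A classifier can be trained end to end with cross-entropy. Alternatively, its encoder can be trained with the supervised contrastive loss of Khosla et al. (2020), and a linear map fitted afterwards. Graf et al. (2021) asked how the two procedures differ. For an ideal encoder and balanced classes, they proved that the optimal representations agree: each class collapses to one vertex of a regular simplex.

Their experiments nevertheless showed a marked difference. Following Zhang et al. (2017), they corrupted a fraction $p$ of the labels and measured the time to fit. This time grew mildly under CE. Under SC it grew superlinearly, and on CIFAR10 fitting failed at about 80% corruption. They conjectured that the losses differ through their optimization dynamics, and that the pairwise form of SC acts as an implicit regularizer. A description of minimizers cannot decide this, so we study training trajectories. Write $s=1-p$.

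**Insight 1 (time to fit).** Without memorizing, an encoder can lower the SC loss by only $O(s^4)$ relative to a constant encoder. Memorizing by an amount $M$ gains only a further $O(M^2)$. Since the loss decrease limits how fast gradient flow can move, the weights grow slowly. For two-layer networks with initialization scale $\vartheta\ge N^{-1/2}$, we obtain

$$
T_{\rm CE}\lesssim \sqrt N\,\log(2/\vartheta),\qquad T_{\rm SC}\gtrsim \frac{\sqrt N}{(1-p)^2+\vartheta}.
$$

For fully random labels and $\vartheta=N^{-1/2}$, the two bounds are $\sqrt N\log N$ and $N$.

**Insight 2 (failure to fit).** Let the weight decay $\lambda$ satisfy $(1-p)^2+\vartheta\ll\lambda\sqrt N\ll1$. Then CE fits, and all global minimizers of the regularized SC objective fit. Gradient flow on that objective never does. The resistance to noise is therefore a property of the dynamics.

**Overview.** Sections 2 and 3 give the setting and the main theorems. Section 4 discusses earlier work, Section 5 establishes sharpness, and Section 6 states the limitations. All proofs are in the supplementary material.

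## 2 Preliminaries

Fix inputs $x_1,\dots,x_N\in\mathbb R^d$ with $\|x_i\|\le2$, and balanced clean labels $k_i\in[K]$ with $K\ge2$. We write $\operatorname{avg}$ for the average over $i\in[N]$. The letters $c,C$ denote positive constants that may change from line to line.

We consider networks of depth $D$ and arbitrary widths,

$$
g_\theta(x)=A_D\,\sigma(A_{D-1}\cdots\sigma(A_1x))\in\mathbb R^h,\qquad \sigma(t)=\max(t,\alpha t),\quad \alpha\in[0,1],
$$

with $\|\theta\|^2=\sum_l\|A_l\|_F^2$. Put $g_i=g_\theta(x_i)$. As in the experiments of Graf et al., CE acts on the raw outputs and SC on outputs projected to a sphere. We append a constant coordinate before projecting:

$$
z_i=\Pi(g_i),\qquad \Pi(g)=\frac{(g,1)}{\sqrt{1+\|g\|^2}},\qquad Z=(z_1,\dots,z_N).
$$

The map $\Pi$ is 1-Lipschitz. Remark 1 treats the projection without this coordinate.

### 2.1 Definitions

**Definition 1 (Label corruption).** Let $p\in(0,1]$, $s=1-p$ and $\pi_{ky}=s\mathbb 1\{k=y\}+p/K$. Each clean class $k$ is split uniformly at random into *cells* $I_{ky}$ of sizes $N\pi_{ky}/K$, assumed to be integers. Samples in $I_{ky}$ receive the label $y_i=y$. The *noise floor* is $H_p=-\sum_y\pi_{1y}\log\pi_{1y}$.

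The corrupted labels are again balanced. The noise floor is the least cross-entropy attainable from the clean label alone, and $H_p\ge1-\max_y\pi_{1y}\ge p/2$.

**Definition 2 (Losses).** For vectors $V=(V_1,\dots,V_N)$ and a matrix $W$ with $K$ rows, let

$$
\mathcal L_{\rm CE}(V,W)=-\operatorname{avg}\log\operatorname{softmax}(WV_i)_{y_i}.
$$

Fix an inverse temperature $\beta>0$ and a batch size $b\ge3$, and let $m=b-1$. Draw $i_0,\dots,i_m$ independently and uniformly from $[N]$. Put $u_j=\beta\langle z_{i_0},z_{i_j}\rangle$ and $\mathcal P=\{j\in[m]:y_{i_j}=y_{i_0}\}$. Let $\mathcal A$ be the event $\mathcal P\neq\emptyset$. Then

$$
\mathcal L_{\rm SC}(Z)=\mathbb E\Big[\mathbb 1_{\mathcal A}\Big(\log\sum_{j=1}^m e^{u_j}-\frac1{|\mathcal P|}\sum_{j\in\mathcal P}u_j\Big)\Big].
$$

This is the expected batch-wise loss of Graf et al., divided by $b$. A constant encoder has loss $\mathcal L_0=\mathbb P(\mathcal A)\log m$.

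**Definition 3 (Training).** For $\lambda\ge0$, let

$$
F_{\rm CE}(\theta)=\mathcal L_{\rm CE}((g_i)_i,I)+\tfrac\lambda2\|\theta\|^2,\qquad F_{\rm SC}(\theta)=\mathcal L_{\rm SC}(Z)+\tfrac\lambda2\|\theta\|^2,
$$

where $h=K$ in the first case. A *gradient flow* of $F$ solves $\dot\theta\in-\partial F(\theta)$, with the Clarke subdifferential. A *descent curve* is an absolutely continuous curve with

$$
\tfrac12\int_0^t\|\dot\theta\|^2\le F(\theta(0))-F(\theta(t))\quad\text{for all }t. \tag{1}
$$

Both objectives are locally Lipschitz and definable. Their gradient flows therefore satisfy $\frac d{dt}F=-\|\dot\theta\|^2$ almost everywhere (Davis et al., 2020) and are descent curves. So is linearly interpolated gradient descent, whenever each step size is at most the inverse smoothness constant along that step. Time is then the sum of the step sizes.

**Definition 4 (Time to fit).** Fix $\varepsilon\in(0,1/40]$ and $\Lambda\ge\log(2K/\varepsilon)$. A *read-out* is $Z$, the outputs $(g_i)_i$, or the activations of a hidden layer. The network *fits* if $\mathcal L_{\rm CE}(V,W)\le\varepsilon$ for some read-out $V$ and some $W$ with rows of norm at most $\Lambda$. We write $T_{\rm CE}$ and $T_{\rm SC}$ for the first time this happens under the respective objective.

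Allowing hidden layers covers the practice of discarding a projection head.

## 3 Analysis

### 3.1 Cross-Entropy Loss

Consider a two-layer network with $J\ge1$ neurons per class, in which both layers are trained:

$$
g_\theta(x)_y=\sum_{j=1}^J a_{yj}\,\sigma(\langle v_{yj},x\rangle). \tag{2}
$$

Initialize independently, with $a_{yj}=\pm2\rho/\sqrt J$ equally likely and $v_{yj}$ uniform on the sphere of radius $\rho/\sqrt J$. The *initialization scale* is $\vartheta=\rho^2/\sqrt N$. The usual mean-field scaling is $\rho=1$.

**Theorem 1 (Cross-entropy loss).** *Let $\alpha>0$ and $\vartheta\in(0,1]$. Suppose the Gram matrix of the inputs satisfies $(\langle x_i,x_j\rangle)_{ij}\succeq\gamma^2I$ with $\gamma>0$. There are $c,C$, depending only on $K,\alpha,\gamma,\varepsilon$, such that the following holds with probability at least $0.99$ over the initialization. For every labeling and every $\lambda\le c/\sqrt N$, every gradient flow of $F_{\rm CE}$ for the network (2) satisfies*

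$$
F_{\rm CE}(\theta(t))\le\varepsilon\qquad\text{for all }t\ge C\sqrt N\log(2/\vartheta).
$$

### 3.2 Supervised Contrastive Loss

The main result needs no assumption on the Gram matrix, the widths or the slope $\alpha$.

**Theorem 2 (Supervised contrastive loss).** *Let $R_0\ge1$ and $C_0\ge0$, and define*

$$
\delta=(1-p)^2+\frac{R_0^D}{\sqrt N},\qquad T_*=\frac{N^{1/D}}{\delta^{\,2-2/D}}.
$$

*There is $C$, depending only on $K,h,D,\beta,C_0$, such that the following holds with probability at least $0.99$ over the corruption. Take any $\lambda\ge0$ and any descent curve of $F_{\rm SC}$ whose starting point satisfies*

$$
\|\theta(0)\|\le R_0,\qquad \mathcal L_{\rm SC}\le\mathcal L_0+C_0\delta^2. \tag{3}
$$

*At every time $t$ with $1/t+\lambda\ge C/T_*$, all read-outs $V$ and all $W$ with rows of norm at most $\Lambda$ satisfy*

$$
\mathcal L_{\rm CE}(V,W)\ge H_p-C\Lambda\delta.
$$

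*In particular, if $\Lambda\delta$ is below a positive constant with the same dependence, then*

$$
T_{\rm SC}\ge\frac1{(C/T_*-\lambda)_+},\qquad\text{where }1/0=\infty.
$$

For $D=2$ we have $T_*=\sqrt N/\delta$. For $p=1$ and bounded $R_0$, $T_*$ is of order $N$ at every depth.

Lemma 1 gives $\mathcal L_{\rm SC}\le\mathcal L_0+\beta\operatorname{avg}\|g_i\|^2$, so small initial outputs satisfy the loss condition in (3). So does any network that already beats a constant encoder, for instance by having learned the clean classes. The delay is therefore more than an escape from an initial saddle point.

**Corollary 1 (Separation).** *Use the network, inputs and initialization of Theorem 1 for both losses, and train by gradient flow. Let $\vartheta\ge N^{-1/2}$, $s^2+\vartheta\le c$ and $\lambda\le c/\sqrt N$. With probability at least $0.98$:*

- **(C1)** $T_{\rm CE}\le C\sqrt N\log(2/\vartheta)$.
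- **(C2)** $T_{\rm SC}\ge c\sqrt N/(s^2+\vartheta)$.
- **(C3)** *If $\lambda\sqrt N\ge C(s^2+\vartheta)$, then $T_{\rm SC}=\infty$, although every global minimizer of $F_{\rm SC}$ fits.*

*The constants depend only on $K,\alpha,\gamma,\beta,b,\varepsilon,\Lambda$.*

**Proof idea for Theorem 2.** Let $\bar V_{ky}$ be the mean of $V$ over the cell $I_{ky}$, and $\bar V_k$ its mean over the clean class $k$. We measure memorization by

$$
M(V)=\frac1K\sum_{k,y}\pi_{ky}\|\bar V_{ky}-\bar V_k\|.
$$

The SC loss splits exactly into a penalty for spread and a reward proportional to the squared distances between the means of the corrupted classes. Separating the clean classes by a distance $r$ earns about $s^2r^2$ and costs about $r^4$, for a net gain of order at most $s^4$. This leads to the inequality

$$
\mathcal L_{\rm SC}(Z)\ \ge\ \mathcal L_0-4K^2(\beta+2)^2s^4-2\beta K\,M(Z)^2, \tag{4}
$$

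which holds for every configuration $Z$. Networks of norm at most $R$ have $M\lesssim R^D/\sqrt N$. By (1) and (4), reaching norm $R$ takes time at least of order $R^2/(s^4+R^{2D}/N)$. With enough weight decay, it is impossible.

**Remark 1 (Variants).** (a) Theorem 2 also holds if all batch multi-sets are weighted equally, as in Graf et al. The constant then depends on $b$.

(b) Suppose instead that $z_i=(o+g_i)/\|o+g_i\|$, with a trainable bias $o$ and $\lambda=0$. Start from $\|o\|=1$, $\|\theta\|\le1/16$ and $\mathcal L_{\rm SC}\le\mathcal L_0+C_0/N$. For large $N$, with probability at least $0.99$, we have $T_{\rm SC}\ge c/(s^4+1/N)$. The bound of order $N$ for random labels thus does not rely on the constant coordinate.

## 4 Related work

One line of work extends the analysis of Graf et al. for free configurations. It covers the optimization landscape (Behnia & Thrampoulidis, 2024), general class sizes (Vock et al., 2026), and the role of class means as an implicit classifier (Koromilas et al., 2026). A free configuration has no inputs, so it cannot distinguish clean labels from balanced corrupted ones.

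The closest work on label noise is by Cui et al. (2025). They write the noisy population risk as $(1-p)^2$ times the clean risk plus a label-free term. The factor $s^2$ in our reward is the finite-sample counterpart of their identity. They do not treat memorization or training time. Xue et al. (2022) prove robustness of a linear head on representations learned without labels. We know of no earlier proof that SC delays or prevents memorization relative to CE.

Several of our tools have precedents. The decomposition of the loss resembles that of Wang & Isola (2020). Quartic expansions around collapse were used for self-supervised losses by Ziyin et al. (2023). Montanari & Urbani (2025) bound the onset of overfitting under the square loss by controlling the growth of the weights, and hence of model complexity. We follow that strategy, with the complexity bound of Golowich et al. (2018). The new ingredient is the global inequality (4), which produces the dependence on $p$ and the barrier in (C3).

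Theorem 1 combines a perceptron argument in the style of Brutzkus et al. (2018) with the balancedness law of Du et al. (2018). Multiplicative growth of neurons also underlies the analysis of Chizat & Bach (2020).

## 5 Random Labels in a Solvable Model

We now determine the time to fit up to constants in one model, with no bound on the classifier norm. Let $K=2$, with labels in $\{\pm1\}$, and let $e_0,\dots,e_N$ be the standard basis of $\mathbb R^{N+1}$. Each input has a class feature and a private feature:

$$
x_i=k_ie_0+e_i,\qquad g_\theta(x)=a\langle v,x\rangle .
$$

Start from $a=2$, with $v$ uniform on the unit sphere.

**Theorem 3 (Inverse-square law).** *There are $s_0,c,C>0$, depending only on $\beta,b$, with the following property. Let $N\ge C$, $N^{-1/5}\le s\le s_0$ and $\lambda\le cs^2/\sqrt N$. With probability at least $0.99$, the gradient flow of $F_{\rm SC}$ satisfies:*

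1. *For $t\le c\sqrt N\log N/s^2$, every linear classifier on every read-out has training error at least $1/24$.*
2. *At some $t\le C\sqrt N\log N/s^2$, a linear classifier on $Z$ has zero training error, with margin at least $c$.*

Since $(\log2)/24>\varepsilon$, it follows that for all $\Lambda\ge C\log(1/\varepsilon)$, including $\Lambda=\infty$,

$$
T_{\rm SC}\asymp\frac{\sqrt N\log N}{(1-p)^2}.
$$

Training the same network with CE on the logits $(g,0)$ gives $T_{\rm CE}=O(\sqrt N\log N)$; see S2. Moreover, for fixed $\Lambda$ and small $s$, Theorem 2 gives $T_{\rm SC}=\infty$ once $\lambda\ge Cs^2/\sqrt N$. The critical weight decay is therefore of order $(1-p)^2/\sqrt N$.

## 6 Discussion

The two effects reported by Graf et al. have a common cause in our setting. Because SC compares pairs of samples, its reward is quadratic in the correlation between representations and labels. Corruption weakens that correlation and flattens the loss over a large set of weights. Crossing this set takes a long time, and a small weight decay prevents the crossing entirely.

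The results have limits. They concern descent on the expected mini-batch loss, with time measured as accumulated step size. They do not cover sampling noise, adaptive step sizes or batch normalization, and so do not predict the numerical threshold of a ResNet-18. The lower bound requires (3). The CE bound is proved for two layers and linearly independent inputs. Sharpness is proved for $D=K=2$, and we do not know whether the exponent of $1-p$ is optimal for $D\ge3$.

---

# Supplementary Material

## S1 Proofs for Section 3.2

### S1.1 Definitions

Let $\bar z$ and $\Sigma$ be the mean and covariance of $z_1,\dots,z_N$. Let $\mu_y$ be the mean over the samples with corrupted label $y$. Put

$$
B=\frac1K\sum_y\|\mu_y-\bar z\|^2,\qquad \bar u=\frac1m\sum_ju_j,\qquad \psi(u)=\log\Big(\frac1m\sum_je^{u_j-\bar u}\Big)\ge0,
$$

and $\kappa=1-(1-1/K)^{m-1}\in(0,1)$.

### S1.2 Proof of Theorem 2

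The lemmas used here are proved in S1.3.

**(Step 1)** Set $R=2(\delta\sqrt N)^{1/D}$. Then $R\ge2R_0$ and $R^2=4\delta^2T_*$. By Lemma 3 and Markov's inequality, with probability at least $0.99$,

$$
M(V)\le C\delta\quad\text{for all read-outs and all }\|\theta\|\le R. \tag{5}
$$

**(Step 2)** By Lemma 2, (5) and $s^2\le\delta$, we have $\mathcal L_{\rm SC}\ge\mathcal L_0-C\delta^2$ on this ball.

**(Step 3)** Suppose the curve first reaches $\|\theta\|=R$ at time $\tau$. It has moved at least $R/2$, so Cauchy–Schwarz gives $\int_0^\tau\|\dot\theta\|^2\ge R^2/(4\tau)$. By (1), (3) and Step 2,

$$
\frac{R^2}{8\tau}\le C\delta^2-\frac\lambda2\big(R^2-R_0^2\big)\le C\delta^2-\frac38\lambda R^2.
$$

Hence $1/\tau+\lambda<C/T_*$, after enlarging $C$.

**(Step 4)** If $1/t+\lambda\ge C/T_*$, the curve is therefore still in the ball at time $t$. Lemma 4 and (5) give the bound on $\mathcal L_{\rm CE}$. If $\Lambda\delta$ is small, then $p\ge1/2$ and $H_p-C\Lambda\delta>\varepsilon$, so the network does not fit. ∎

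### S1.3 Technical lemmas

**Lemma 1 (Decomposition).** *For balanced labels,*

$$
\mathcal L_{\rm SC}(Z)=\mathcal L_0+\mathbb E[\mathbb 1_{\mathcal A}\psi(u)]-\beta\kappa B.
$$

*If $z_i=\Pi(g_i)$, then $|\mathcal L_{\rm SC}(Z)-\mathcal L_0|\le\beta\operatorname{avg}\|g_i\|^2$.*

*Proof.* By balance, each $j$ lies in $\mathcal P$ independently with probability $1/K$, and $\mathcal P$ is independent of $i_0$. Averaging $\langle\mu_y,\mu_{y'}\rangle$ over equal and over distinct labels gives

$$
\mathbb E[u_j\mid\mathcal P]=\begin{cases}\beta(\|\bar z\|^2+B),&j\in\mathcal P,\\[2pt] \beta\big(\|\bar z\|^2-\frac B{K-1}\big),&j\notin\mathcal P.\end{cases} \tag{6}
$$

On $\mathcal A$, the batch loss is $\log m+\psi(u)-(\bar u_{\mathcal P}-\bar u)$, where $\bar u_{\mathcal P}$ is the mean of $u$ over $\mathcal P$. By (6),

$$
\mathbb E[\mathbb 1_{\mathcal A}(\bar u_{\mathcal P}-\bar u)]=\frac{\beta KB}{K-1}\,\mathbb E\Big[\mathbb 1_{\mathcal A}\Big(1-\frac{|\mathcal P|}m\Big)\Big]=\frac{\beta KB}{K-1}\Big(\mathbb P(\mathcal A)-\frac1K\Big)=\beta\kappa B.
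$$

This proves the identity. On the sphere, $\psi\le\beta-\bar u$, so $\mathbb E\psi\le\beta(1-\|\bar z\|^2)=\beta\operatorname{tr}\Sigma$. Finally,

$$
B\le\operatorname{tr}\Sigma\le\operatorname{avg}\|z_i-\Pi(0)\|^2\le\operatorname{avg}\|g_i\|^2. \qquad∎
$$

**Lemma 2 (Quartic bound).** *Inequality (4) holds for every configuration on the unit sphere.*

*Proof.* Let $\operatorname{var}(u)=\frac1m\sum_j(u_j-\bar u)^2\le\beta^2$. We use $e^t\ge1+t+t^2/(2+|t|)$, the bound $|u_j-\bar u|\le2\beta$, and $\log(1+t)\ge t/(1+t)$. These give

$$
\psi(u)\ge\log\Big(1+\frac{\operatorname{var}(u)}{2+2\beta}\Big)\ge\frac{\operatorname{var}(u)}{(\beta+2)^2}.
$$

By exchangeability and $m\ge2$,

$$
\mathbb E[\mathbb 1_{\mathcal A}\operatorname{var}(u)]=\frac{m-1}{2m}\mathbb E[\mathbb 1_{\mathcal A}(u_1-u_2)^2]\ge\frac14\mathbb E[\mathbb 1\{1\in\mathcal P\}(u_1-u_2)^2].
$$

Given $i_0$ and $i_1$, the mean of $(u_1-u_2)^2$ is at least the conditional variance of $u_2$, which is $\beta^2z_{i_0}^\top\Sigma z_{i_0}$. Also $\operatorname{avg}z_i^\top\Sigma z_i=\|\Sigma\|_F^2+\bar z^\top\Sigma\bar z$. Hence

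$$
\mathbb E[\mathbb 1_{\mathcal A}\psi]\ge\frac{\beta^2\|\Sigma\|_F^2}{4K(\beta+2)^2}. \tag{7}
$$

Let $B_0=\frac1K\sum_k\|\bar Z_k-\bar z\|^2$. This is the trace of the between-class covariance of the clean classes, which has rank at most $K$ and is dominated by $\Sigma$. Thus $B_0^2\le K\|\Sigma\|_F^2$. Next,

$$
\mu_y-\bar z=s(\bar Z_y-\bar z)+\sum_k\pi_{ky}(\bar Z_{ky}-\bar Z_k).
$$

The norms of the last sums add up, over $y$, to at most $KM(Z)$. Therefore $B\le2s^2B_0+2KM(Z)^2$. Lemma 1 and (7) now give

$$
\mathcal L_0-\mathcal L_{\rm SC}\le2\beta s^2B_0-\frac{\beta^2B_0^2}{4K^2(\beta+2)^2}+2\beta KM(Z)^2.
$$

Maximizing over $B_0$ proves (4). ∎

**Lemma 3 (Capacity).** *For $R\ge1$ and each read-out,*

$$
\mathbb E\sup_{\|\theta\|\le R}M(V)\le C(K,h,D)\,R^D/\sqrt N.
$$

*Proof.* We use two published results, in which $\epsilon_j$ and $\epsilon_{jl}$ are independent uniform signs.

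- Golowich et al. (2018, Theorem 1). Consider real-valued networks $f$ of depth $D'$, with 1-Lipschitz positively homogeneous activations and layers of Frobenius norms at most $M_1,\dots,M_{D'}$. Then
$$\mathbb E\sup_f\sum_j\epsilon_jf(x_j)\le\big(\sqrt{2D'\log2}+1\big)\Big(\prod_lM_l\Big)\Big(\sum_j\|x_j\|^2\Big)^{1/2}.$$
- Maurer (2016). For 1-Lipschitz $\phi:\mathbb R^h\to\mathbb R$ and a class of maps $g$ into $\mathbb R^h$,
$$\mathbb E\sup_g\sum_j\epsilon_j\phi(g(x_j))\le\sqrt2\,\mathbb E\sup_g\sum_{j,l}\epsilon_{jl}\,g(x_j)_l.$$

Fix a cell $I_{ky}$ of size $n$. It is a uniform $n$-subset of class $k$. Sampling with replacement instead can only increase $\mathbb E\sup_\theta\|\bar V_{ky}-\bar V_k\|$, by the comparison of Hoeffding (1963). To see this, complete the distinct values among $n$ independent draws to a uniformly random $n$-subset. Given that subset, each of its elements has expected multiplicity one, so Jensen's inequality applies.

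By symmetrization, the expectation is then at most $\frac2n\mathbb E\sup_\theta\|\sum_{j\le n}\epsilon_jV_{i_j}\|$. We claim that the expected supremum here is at most $CR^D\sqrt n$.

For the output or a hidden layer, write the norm as a supremum over unit vectors and apply the first result. For $Z$, first subtract $\Pi(0)$, which does not change $M$. Bound the norm by the sum of the absolute values of its $h+1$ coordinates. Each coordinate vanishes at $\theta=0$, so the supremum of its absolute value is at most the sum of the two one-sided suprema. Apply the second result to each of these, and then the first.

The cell has weight $n/N$ in $M$, so it contributes at most $CR^D\sqrt n/N\le CR^D/\sqrt N$. There are $K^2$ cells. ∎

**Lemma 4 (Linear classifiers).** *If the rows of $W$ have norm at most $\Lambda$, then $\mathcal L_{\rm CE}(V,W)\ge H_p-2\Lambda M(V)$.*

*Proof.* The function $\ell_y(v)=-\log\operatorname{softmax}(Wv)_y$ is convex and $2\Lambda$-Lipschitz. Hence

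$$
\mathcal L_{\rm CE}(V,W)\ge\frac1K\sum_{k,y}\pi_{ky}\ell_y(\bar V_{ky})\ge\frac1K\sum_{k,y}\pi_{ky}\ell_y(\bar V_k)-2\Lambda M(V).
$$

For each $k$, Gibbs' inequality gives $\sum_y\pi_{ky}\ell_y(\bar V_k)\ge H_p$. ∎

### S1.4 Proofs of Corollary 1 and Remark 1

*Proof of Corollary 1.* (C1) is Theorem 1. On its event, (8) below and Lemma 1 show that (3) holds with $R_0^2=5K\rho^2$. Then $\delta=s^2+5K\vartheta$, and Theorem 2 gives (C2) and the first part of (C3).

It remains to show that global minimizers fit when $\lambda\sqrt N$ is small. Suppose not, and take a sequence of instances with $\lambda\sqrt N\to0$ and minimizers that do not fit. As in Graf et al., we apply Jensen's inequality to the batch loss, conditionally on $\mathcal P$. By (6),

$$
\mathcal L_{\rm SC}(Z)\ge\Phi(B):=\mathbb E\Big[\mathbb 1_{\mathcal A}\log\Big(|\mathcal P|+(m-|\mathcal P|)e^{-\beta KB/(K-1)}\Big)\Big].
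$$

The function $\Phi$ is continuous and strictly decreasing. A regular simplex has loss $\Phi(1)$.

By the Gram assumption, for each $y$ there is a vector $v$ with $\|v\|\le\sqrt N/(\alpha\gamma)$ and $\sigma(\langle v,x_i\rangle)=\mathbb 1\{y_i=y\}-1/K$ for all $i$. Use one such neuron per class and balance its two layers. For any $\Gamma>0$, this realizes $g_i=\Gamma(e_{y_i}-\mathbf 1/K)$ with $\|\theta\|^2\le2K\Gamma\sqrt N/(\alpha\gamma)$. As $\Gamma\to\infty$, the projected outputs tend to a regular simplex. The minimizers therefore satisfy $\mathcal L_{\rm SC}\le\Phi(1)+o(1)$.

It follows that $B\to1$, and so $\operatorname{avg}\|z_i-\mu_{y_i}\|^2=1-\|\bar z\|^2-B\to0$. Along a subsequence, the $\mu_y$ converge to unit vectors $\zeta_y$ with zero sum. The loss is Lipschitz with respect to $\operatorname{avg}\|z_i-z_i'\|$, uniformly in $N$. Hence the configuration $(\zeta_{y_i})_i$, whose loss does not depend on $N$, has loss $\Phi(1)$.

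For this configuration, Jensen's inequality is thus an equality for $\mathcal P=\{1\}$. Log-sum-exp is strictly convex modulo constant vectors, and $u_1=\beta$ is deterministic. So $u_2$ is deterministic too, and the $\zeta_y$ form a regular simplex. The classifier with rows $\Lambda\zeta_y$ then has loss at most $Ke^{-\Lambda}+o(1)\le\varepsilon/2+o(1)$ on the minimizers, a contradiction. ∎

*Proof of Remark 1.* (a) Under either batch distribution, an index repeats with probability $O(b^2/N)$. Conditionally on no repeats, the distributions agree. The two losses thus differ uniformly by $O(1/N)=O(\delta^2)$, which Step 2 absorbs.

(b) Within distance $1/16$ of the starting point, $\|g_i\|\le1/4$ and $\|o+g_i\|\ge1/2$. There the projection agrees with the 2-Lipschitz map $v\mapsto v/\max(\|v\|,1/2)$. The bias adds $O(\sqrt n)$ to the sums in Lemma 3. Hence, with probability at least $0.99$, $M=O(N^{-1/2})$ throughout this ball, and no network in it fits. By (1) and (4), leaving the ball takes time at least $c/(s^4+1/N)$. ∎

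## S2 Proofs for Section 3.1

*Proof of Theorem 1.*

**(Step 1) Initialization.** The Gram assumption forces $d\ge N$. By independence of the signs, $\mathbb E\,g_\theta(x_i)_y^2\le16\rho^4/(Jd)\le16\vartheta^2$. So, with probability at least $0.99$, initially

$$
\operatorname{avg}\|g_i\|^2\le1600K\vartheta^2. \tag{8}
$$

Since $\|\theta(0)\|^2=5K\rho^2$, we get $F_{\rm CE}(\theta(0))\le C$ for every labeling. By (1), $\|\theta(T)\|\le C(\rho+\sqrt T)$ for all $T$.

**(Step 2) Balancedness.** Let $q_i=\operatorname{softmax}(g_i)$ and $r_{iy}=\mathbb 1\{y_i=y\}-q_{iy}$. For a neuron $(a,v)$ of class $y$, the Clarke chain rule gives, almost everywhere,

$$
\dot a=\operatorname{avg}\big(r_{iy}\sigma(\langle v,x_i\rangle)\big)-\lambda a,\qquad \dot v=a\operatorname{avg}(r_{iy}\sigma_i'x_i)-\lambda v.
$$

Here $\sigma_i'\in[\alpha,1]$ and $\sigma_i'\langle v,x_i\rangle=\sigma(\langle v,x_i\rangle)$. It follows that $a^2-\|v\|^2=3\rho^2e^{-2\lambda t}/J$. In particular, $a$ keeps its sign.

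**(Step 3) Residuals force growth.** By the Gram assumption, there is $v_y^*$ with $\|v_y^*\|\le1$ and $\langle v_y^*,x_i\rangle=\pm\gamma/\sqrt N$, with the plus sign exactly when $y_i=y$. This is also the sign of $r_{iy}$. Put

$$
X=\operatorname{sign}(a)\,e^{\lambda t}\langle v,v_y^*\rangle\sqrt{J/(3\rho^2)}.
$$

Step 2 gives $e^{2\lambda t}a^2J/(3\rho^2)\ge1+X^2$, and therefore

$$
\dot X\ge\frac{\alpha\gamma}{\sqrt N}\sqrt{1+X^2}\,\operatorname{avg}|r_{iy}|.
$$

Fix $T$ and choose the neuron of class $y$ with the smallest $\|v(T)\|$. Then $|X(0)|\le1$ and $|X(T)|\le e^{\lambda T}\|\theta(T)\|/\rho$. Integrate the derivative of $\operatorname{arsinh}X$ and sum over $y$, using $\sum_y|r_{iy}|=2(1-q_{iy_i})$. This yields

$$
\frac1T\int_0^T\operatorname{avg}(1-q_{iy_i})\,dt\le C\sqrt N\Big(\lambda+\frac{\log(2+T/\rho^2)}T\Big). \tag{9}
$$

**(Step 4) From residuals to the loss.** Let $H(q)$ denote entropy. The outputs are 2-homogeneous in $\theta$, and $\langle r_i,g_i\rangle=H(q_i)+\log q_{iy_i}$. Hence

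$$
\frac d{dt}\|\theta\|^2=4\big(\operatorname{avg}H(q_i)-F_{\rm CE}\big).
$$

Since $-t\log t\le\min(\sqrt t,1-t)$ on $[0,1]$, we have $H(q_i)\le K\sqrt{1-q_{iy_i}}$. The objective is nonincreasing, so its value at $T$ is at most its time average. By (9) and Cauchy–Schwarz,

$$
F_{\rm CE}(\theta(T))\le\frac{C\rho^2}T+C\Big[\sqrt N\Big(\lambda+\frac{\log(2+T/\rho^2)}T\Big)\Big]^{1/2}.
$$

Take $T=C_1\sqrt N\log(2/\vartheta)$ with $C_1$ large, and $\lambda\sqrt N$ small. The right side is then at most $\varepsilon$. ∎

The proof also applies to the binary logits $(g,0)$ of Section 5. Step 3 is then needed for one class only, because $|r_{i1}|=1-q_{iy_i}$.

## S3 Proofs for Section 5

We choose small constants in the order $\eta,\xi,U_1,s_0$, with $s_0\le\xi\le1/12$, and then take $N$ large. Within the proof, $c$ and $C$ do not depend on $\xi,U_1,s_0$. The $o(\cdot)$ terms are uniform in $t,s,\lambda$ as $N\to\infty$.

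### S3.1 Expansion of the loss

Regard $g,k,y$ as vectors in $\mathbb R^N$, and note that $\operatorname{avg}(ky)=s$. Put

$$
G=\|g\|_\infty,\qquad \mu=\operatorname{avg}(yg),\qquad \omega=2\beta\kappa,\qquad r_i=-N\,\partial\mathcal L_{\rm SC}/\partial g_i.
$$

**Lemma 5.** *For $G\le1$,*

$$
\mathcal L_{\rm SC}=\mathcal L_0-\tfrac\omega2\mu^2+O(G^4),\qquad r_i=\omega\mu y_i+O(G^3). \tag{10}
$$

*There are constants $q_1,q_3>0$ and $q_2\ge0$ with the following property. Suppose $g=Pk+Uy+\Delta$ with $U\ge0$, $S:=|P|+U\le\xi$ and $\|\Delta\|_\infty\le2\xi S$. Then*

$$
\mathcal L_{\rm SC}=\mathcal L_0-\tfrac\omega2\mu^2+q_1P^4+q_2P^2U^2+q_3U^4+O(\xi S^4), \tag{11}
$$

$$
\operatorname{avg}(kr)=\omega s\mu-4q_1P^3-2q_2PU^2+O(\xi S^3). \tag{12}
$$

*Proof.* For each of the finitely many sets $\mathcal P$, the batch loss is a smooth even function of $g_{i_0},\dots,g_{i_m}$. Expand it to degree four. The remainder is $O(G^6)$, and its partial derivatives are $O(G^5)$. Each batch position equals a given $i$ with probability $1/N$, so the resulting estimates for $r_i$ are uniform in $N$.

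We read off the coefficients from Lemma 1, using

$$
B=\|\operatorname{avg}(y_iz_i)\|^2,\qquad u_j=\beta-\tfrac\beta2(g_{i_0}-g_{i_j})^2+O(G^4),\qquad \psi=\tfrac12\operatorname{var}(u)+O(G^6).
$$

The quadratic term is $-\beta\kappa\mu^2$, which proves (10). The quartic term is

$$
\begin{aligned}
Q(g)={}&\frac{\beta^2(m-1)}{16m}\,\mathbb E\Big[\mathbb 1_{\mathcal A}\big((g_{i_0}-g_{i_1})^2-(g_{i_0}-g_{i_2})^2\big)^2\Big]\\
&+\beta\kappa\Big(\mu\operatorname{avg}(yg^3)-\tfrac14\big(\operatorname{avg}(yg^2)\big)^2\Big).
\end{aligned}
$$

First evaluate $Q(Pk+Uy)$ at $s=0$, where the two labels of a random sample are independent uniform signs. The difference of squares has the form $P^2X+2PUX'+U^2X''$. Here $X$ depends only on clean labels, has mean zero and is not identically zero. Both $X''$ and $\mathcal A$ depend only on corrupted labels. Hence $\mathbb E[\mathbb 1_{\mathcal A}XX'']=0$. Terms odd in $P$ vanish by the symmetry $k\mapsto-k$. The second line of $Q$ equals $\beta\kappa(U^4+3P^2U^2)$. This gives the polynomial in (11), with the stated signs.

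For general $s$, the pair of labels has law $(1+sky)/4$, so the coefficients change by $O(s)$. Adding $\Delta$ changes $Q$ by $O(\xi S^4)$, and its derivative in direction $k$ by $O(\xi S^3)$. The Taylor remainders are of no larger order. ∎

### S3.2 Proof of Theorem 3

Write $v=(v_0,\dots,v_N)$. The flow satisfies

$$
\dot v_0=a\operatorname{avg}(kr)-\lambda v_0,\qquad \dot v_i=\frac{ar_i}N-\lambda v_i,\qquad a^2=\|v\|^2+3e^{-2\lambda t}.
$$

By the symmetry $v\mapsto-v$, assume $v_0(0)>0$. Standard estimates for a uniform unit vector give, with probability at least $0.99$,

$$
v_0(0)\ge\frac c{\sqrt N},\qquad \|v(0)\|_\infty\le C\sqrt{\frac{\log N}N},\qquad |\operatorname{avg}(y_iv_i(0))|\le\frac CN,
$$

together with $k_iv_i(0)>0$ on at least a third of each cell. We work on this event.

Define $w$ by $w(0)=0$ and $\dot w=\omega a\mu/N-\lambda w$. Put $P=av_0$, $U=aw$ and $\Delta_i=a(v_i-y_iw)$, so that $g=Pk+Uy+\Delta$. As long as

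$$
|r_i-\omega\mu y_i|\le\xi\omega\mu\quad\text{for all }i \tag{13}
$$

has held since time zero, we have $\mu,w\ge0$, and integration gives

$$
|v_i-y_iw-e^{-\lambda t}v_i(0)|\le\xi w. \tag{14}
$$

**(Step 1) Learning the clean classes.** Let $[0,t_1]$ be the maximal interval on which

$$
t\le\frac{\log^2N}{s^2},\qquad \frac{v_0(0)}2\le v_0\le\eta s,\qquad |v_i-e^{-\lambda t}v_i(0)|\le\frac{v_0}{\sqrt N}\quad(i\ge1).
$$

On it, $\lambda t=o(1)$ and $1\le a\le3$. Moreover,

$$
\mu=(1+o(1))\,asv_0,\qquad G\le C\big(v_0+\sqrt{\log N/N}\big),\qquad G^3\le(C\eta^2+o(1))s^2v_0.
$$

For small $\eta$, (10) gives $cs^2v_0\le\dot v_0\le Cs^2v_0$. Therefore $|ar_i|/N\le C\dot v_0/(sN)$, and

$$
|v_i-e^{-\lambda t}v_i(0)|\le\frac{Cv_0}{sN}=o\big(v_0/\sqrt N\big).
$$

The interval can thus end only with $v_0=\eta s$, and $t_1\le C\log N/s^2$. The same estimates give $w(t_1)\asymp\eta/N$. For small $s_0$, they also give (13) with $\xi/2$ in place of $\xi$.

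At $t_1$, (10) yields $\mathcal L_{\rm SC}-\mathcal L_0\le-c\eta^2s^4+C\eta^4s^4$, while $\lambda\|\theta\|^2=o(s^4)$. Fix $\eta$ small. By monotonicity,

$$
\mathcal L_{\rm SC}\le F_{\rm SC}\le\mathcal L_0-cs^4\quad\text{for all }t\ge t_1. \tag{15}
$$

**(Step 2) Control during memorization.** Let $t_2\le\infty$ be the end of the maximal interval, starting at $t_1$, on which (13), $S\le\xi^2$ and $U\le U_1$ hold. We show that only the last condition can end it.

On this interval, $v_0^2\le a|v_0|=|P|\le1$. By (14),

$$
(1-\xi)\sqrt Nw-e^{-\lambda t}\le\|v\|\le2+2\sqrt Nw.
$$

Together with the formula for $a^2$, this gives

$$
\tfrac14\sqrt Nw\le a\le4+2\sqrt Nw,\qquad \tfrac14\sqrt NU\le a^2\le C(1+\sqrt NU). \tag{16}
$$

Since $s\ge N^{-1/5}$, (14) and (16) imply

$$
\|\Delta\|_\infty\le\xi U+C\sqrt{\log N}\big(N^{-1/2}+N^{-1/4}\sqrt U\big)=\xi U+o(s^2+U).
$$

Lemma 1 and (15) give $G\ge cs^2$. As $G\le S+\|\Delta\|_\infty$, we conclude that

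$$
S\ge cs^2,\qquad \|\Delta\|_\infty\le\min(2\xi S,\ U+s^2). \tag{17}
$$

Now (11) applies. For small $\xi$, it combines with (15) to give $\mu\ge c(s^2+S^2)$. On the other hand, $\mu=sP+U+\operatorname{avg}(y\Delta)\le sS+2U+s^2$. These two bounds imply $S^2\le C(s^2+U)$, and hence

$$
c(s^2+S^2)\le\mu\le C(s^2+U). \tag{18}
$$

By (10) and (18), $|r_i-\omega\mu y_i|\le CS^3\le C\xi^2\mu\le\xi\omega\mu/2$ for small $\xi$. For small $U_1$ and $s_0$, (18) also gives $S\le\xi^2/2$. So the interval can end only with $U=U_1$.

**(Step 3) Upper bound on $t_2$.** By (16), (18) and the assumption on $\lambda$, we have $\dot w\ge cs^2w/\sqrt N$. Also $w(t_1)\ge c/N$ and $U\ge\sqrt Nw^2/4$. Hence $t_2\le C\sqrt N\log N/s^2$.

**(Step 4) The labels are separated.** We have $\int_0^\infty\|\dot\theta\|^2\le F_{\rm SC}(\theta(0))\le C$. So $a$ changes by at most $C$ in unit time. Since $a(t_1)\le3$ and $a(t_2)^2\ge\sqrt NU_1/4$, it follows that $t_2-1\ge t_1$. On $[t_2-1,t_2]$ we have $a^2\ge\sqrt NU_1/8$, and thus $U\ge cU_1$ by (16).

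At some time in this interval, $|\dot v_0|\le C$. At that time $\operatorname{avg}(kr)=(\dot v_0+\lambda v_0)/a=o(1)$. The two cubic terms in (12) have the same sign, so

$$
|P|^3\le Cs+C\xi S^3+o(1).
$$

Suppose $|P|\ge U/2$. Then $S\le3|P|$, and for small $\xi$ we get $|P|^3\le Cs+o(1)$. For small $s_0$, this contradicts $|P|\ge cU_1/2$. Hence $|P|<U/2$, and by (17),

$$
y_ig_i\ge U-|P|-2\xi S\ge U/4\quad\text{for all }i.
$$

Since $|g_i|\le1$, the first coordinate of $z_i$ separates the labels with margin at least $cU_1$. This proves assertion 2.

**(Step 5) No earlier fit.** By (17), there is a constant $c_2>0$ such that $U\le c_2s^2$ implies $U\le S/10$. For small $s_0$ we also have $c_2s^2<U_1$. As long as $U\le c_2s^2$ after $t_1$, (16) and (18) give $\dot w\le Cs^2(1+\sqrt Nw)/N$. Therefore

$$
U\le\frac{C(1+\sqrt Nw)^2}{\sqrt N}\le\frac C{\sqrt N}\exp\Big(\frac{Cs^2t}{\sqrt N}\Big).
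$$

Because $s^2\sqrt N\ge N^{1/10}$, the bound $U\le c_2s^2$ persists until time $c\sqrt N\log N/s^2$. From $t_1$ until then, $|P|\ge0.9S>U+\|\Delta\|_\infty$. So $g_i$ has the sign of $Pk_i$ for every $i$.

Before $t_1$, Step 1 gives $k_ig_i\ge av_0(1-N^{-1/2})>0$ whenever $k_iv_i(0)>0$. This covers at least a third of each cell, and each cell has at least $N/8$ samples.

In both periods, each of the sets $\{i:g_i>0\}$ and $\{i:g_i<0\}$ contains at least $N/24$ samples of each label. A linear classifier on any read-out decides by the sign of an affine function of $g_i$. It is therefore constant on one of these two sets, and its training error is at least $1/24$. This proves assertion 1. ∎
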